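# Stochastic Learning Rates That Outperform Every Bounded Deterministic Schedule in Nonconvex Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth nonconvex problems, the known almost-sure rates for the smallest squared gradient norm of Stochastic Gradient Descent (SGD) stop at the exponent $1/2$, whether the learning rate is deterministic or stochastic. This paper improves them in two ways, using multiplicative random factors that are independent of the data. For bounded single-index objectives, which include all bounded smooth functions of one variable, uniform factors give the almost-sure rate $O(k^{-3/5}\log\log k)$ with finite noise variance. For general smooth objectives, a second factor extends the known best-iterate rate to the last iterate, in mean square at every iteration and almost surely at sparse checkpoints. No bounded deterministic learning rate has either guarantee. A three-dimensional example shows that the best-iterate exponent cannot exceed $1/2$ without additional structure.

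## 1 Introduction

SGD is the standard method for optimization problems in which exact gradients are too expensive, and the learning rate is its main design choice. Mamalis, Stipanović and Voulgaris [1] proposed multiplying the step size $\eta_k$ by a random variable $u_k$, called the stochasticity factor (SF). Assuming smoothness, expected smoothness [2] and $\sum_k\eta_k^2<\infty$, they proved almost-sure (a.s.) rates of the form

$$G_k:=\min_{t<k}\|\nabla f(x_t)\|^2=o(c_k/S_k),\qquad S_k:=\sum_{t<k}\eta_t,$$

where $c_k$ depends on the mean and variance of $u_k$. Their hypotheses keep $c_k$ between two positive constants. The rate therefore coincides with the rate $o(1/S_k)$ obtained for deterministic learning rates by Sebbouh, Gower and Defazio [3]; see also [4, 5]. Square summability forces $S_k=o(\sqrt k)$. This leaves open whether an SF can give a guarantee that deterministic schedules cannot.

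Several works bear on this question. Drori and Shamir [6] proved finite-horizon lower bounds of order $k^{-1/2}$ for SGD in high dimension. They also showed that deterministic step sizes admit no uniform last-iterate bound. Fang, Lin and Zhang [7] passed the exponent $1/2$ by assuming a Lipschitz Hessian and averaging iterates. Ou, Paudice and Wang [8] showed that randomized step sizes do not improve the a.s. last-iterate exponents for convex problems. Randomness is known to help in other settings: noiseless separable convex optimization [9], nonsmooth momentum methods [10], and the search for stationary points on the line with exact derivatives [11]. The last is closest in spirit to the first result below, although its algorithm is not SGD.

The contributions of this work are:

- **A larger a.s. exponent.** For single-index objectives with bounded loss, a uniform SF gives $G_k=O(k^{-3/5}\log\log k)$. No higher derivatives or higher noise moments are used.
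- **A last-iterate rate.** Under the problem and step size assumptions of [1], a suitable SF keeps $G_k=o(1/S_k)$ and also gives $\mathbb E\|\nabla f(x_k)\|^2=o(1/(k\eta_k))$, with a corresponding a.s. rate at prescribed checkpoints.
- **Necessity of randomness.** Every bounded deterministic schedule has exponent at most $1/2$ in the first setting and no rate at all in the second.

Section 2 gives the assumptions and a lemma. Section 3 states and proves the main theorem. Section 4 proves the lower bounds, Section 5 compares the rates, and Section 6 lists open questions.

## 2 Problem Formulation and Assumptions

The problem is to minimize $f(x)=\mathbb E_v[f_v(x)]$ over $\mathbb R^d$. The minimum $f_*$ is attained, $\nabla f$ is $L$-Lipschitz with $L\ge1$, and $\mathbb E_v\nabla f_v=\nabla f$. From a fixed $x_0$, SGD computes

$$x_{k+1}=x_k-\eta_ku_k\nabla f_{v_k}(x_k).\tag{1}$$

The samples $v_k$ are independent copies of $v$, and the sequence $(u_k)$ is independent of them.

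**Assumption 1 (Expected smoothness).** For some $A,B,C\ge0$ and every $x$,
$$\mathbb E_v\|\nabla f_v(x)\|^2\le A(f(x)-f_*)+B\|\nabla f(x)\|^2+C.$$

Each of the next two assumptions is used in only one part of the main theorem.

**Assumption 2 (Single index).** The objective is $f=\varphi\circ h$, where $\varphi:\mathbb R\to\mathbb R$ is bounded below, $\varphi'$ and $\nabla h$ are $L$-Lipschitz, and $0<\lambda\le\|\nabla h\|\le1$ everywhere.

The index $h$ may be nonlinear, $\varphi$ may have infinitely many critical points, and the losses $f_v$ need not share this structure. When $d=1$, Assumption 2 always holds with $h(x)=x$.

**Assumption 3 (Step sizes).** The $\eta_k$ are positive and nonincreasing, with $LB\eta_0\le1$, $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$.

Given $\varphi$ and $\varepsilon>0$, let
$$Z=\{y:|\varphi'(y)|\le\varepsilon\},\qquad s(y)=\operatorname{sign}(\varphi'(y))\,\mathbf 1\{y\notin Z\}.$$
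The notation $[y,y']$ denotes the segment between two points, in either order. The following lemma, proved in Section 3.3, will show that the index cannot travel far without many short steps across $Z$.

**Lemma 1.** Let $\varphi$ be as in Assumption 2 and let $\varepsilon,J\in(0,1]$. Suppose $\bar y\notin Z$ and $\varphi(\bar y)-\inf\varphi\le\Delta$, and put $X=(\Delta+2L)/\varepsilon$. There are a bounded function $\Psi$ and a function $\chi:\mathbb R\to(0,1]$ with these properties.

(a) $\Psi(\bar y)=0$, $\Psi\ge-1/8$ everywhere, and $\Psi\ge7/8$ on $[\bar y+X,\infty)$.

(b) Outside $Z$, the derivative $\Psi'$ exists, is bounded, and satisfies $s\Psi'\ge J\chi/32$.

(c) If $y\notin Z$ and $|\delta|\le D$, then
$$\Psi(y+\delta)\le\Psi(y)+\Psi'(y)\delta+23\chi(y)D^2+5J^2\,\mathbf 1\{D\le J,\ [y,y+\delta]\cap Z\ne\emptyset\}.$$

## 3 Accelerated Almost-Sure Convergence Rates

**Theorem 1.** Let the iterates follow (1), and let Assumption 1 hold.

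*1.1.* Suppose Assumption 2 holds. Let $\eta_k=\eta_0(k+1)^{-2/5}$ for any $\eta_0>0$, and let the $u_k$ be independent and uniform on $(0,1]$. Then
$$G_k=O\!\left(\frac{\log\log k}{k^{3/5}}\right)\quad\text{a.s. on the event }\Big\{\sup_kf(x_k)<\infty\Big\}.$$
In particular, the rate holds a.s. whenever $f$ is bounded.

*1.2.* Suppose Assumption 3 holds. Draw $U$ uniformly from $[1/2,1]$ and, independently, $U'$ uniformly from $[0,1)$. Put
$$\tau_k=\lfloor Uk+U'\rfloor,\qquad u_k=(\tau_{k+1}-\tau_k)\,\eta_{\tau_k}/\eta_k.$$
Then $G_k=o(1/S_k)$ a.s., and
$$\mathbb E\|\nabla f(x_k)\|^2=o\!\left(\frac1{k\eta_k}\right).$$
Moreover, let $\mathcal K\subset\mathbb N$ be any infinite deterministic set and let $N_k=|\mathcal K\cap[k/4,4k]|$. Then
$$\|\nabla f(x_k)\|^2=o\!\left(\frac{N_k}{k\eta_k}\right)\quad\text{a.s. as }k\to\infty\text{ in }\mathcal K.$$

Three comments precede the proof. First, the SF in 1.1 is positive and bounded and has constant mean, as permitted in [1]. Since $S_k\asymp k^{3/5}$, its effect is to make the rate $1/S_k$ valid, up to $\log\log k$, for steps that are not square summable. The schedule uses no problem constants.

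Second, the acceleration comes from the density of the SF. To avoid small gradients for a long time, SGD must repeatedly regain height by stepping over $Z$. Noise adapted to a known learning rate can make it do so without landing near $Z$. With a uniform SF, a step that can cross $Z$ can also stop beside it.

Third, part 1.2 needs neither single-index structure nor bounded loss. For $\eta_k\asymp k^{-1/2}(\log k)^{-b}$ with $b>1/2$, one has $k\eta_k\asymp S_k$. The last iterate then has rate $o(k^{-1/2}\log^bk)$ in mean square, and a.s. along geometrically spaced checkpoints. The idea is the random stopping of Ghadimi and Lan [12], built into the learning rate so that one run serves all horizons. Unlike the SFs of [1], this one can vanish: each step is skipped with probability $1/4$.

### 3.1 Proof for Case 1.1: uniform factors

Fix $\Delta\in\mathbb N$. It suffices to prove the rate on the event that $f(x_t)-\inf\varphi\le\Delta$ for all $t$. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on everything drawn before step $t$, and set
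$$y_t=h(x_t),\quad \delta_t=y_{t+1}-y_t,\quad g_t=\nabla f_{v_t}(x_t),\quad D_t=\eta_tu_t\|g_t\|.$$
Then $|\delta_t|\le D_t$. Smoothness gives $\|\nabla f(x_t)\|^2\le\varphi'(y_t)^2\le2L(f(x_t)-\inf\varphi)$.

Put $\sigma^2=(A+2BL)\Delta+C+1$. Whenever $f(x_t)-\inf\varphi\le\Delta$, Assumption 1 and a Taylor expansion of $h$ yield
$$\mathbb E_tD_t^2\le\sigma^2\eta_t^2,\qquad
\Big|\mathbb E_t\delta_t+\frac{\eta_t}{2}\|\nabla h(x_t)\|^2\varphi'(y_t)\Big|\le\frac L2\sigma^2\eta_t^2.\tag{2}$$

**Parameters.** Let $K=2^i$ and $\eta=\eta_K$, so that $\eta/2\le\eta_t\le\eta$ on $[K,2K]$. Define
$$q=\lceil8\log i\rceil,\quad n=\lfloor K/q\rfloor,\quad
\varepsilon^2=\frac{64(\Delta+4L)}{\lambda^2\eta n},\quad
J=\frac{1472\,\sigma^2\eta}{\lambda^2\varepsilon}.$$
Thus $\varepsilon\asymp K^{-3/10}q^{1/2}$ and $J\asymp K^{-1/10}q^{-1/2}$. For large $i$,
$$\varepsilon,J\le1,\qquad L\sigma^2\eta\le\lambda^2\varepsilon,\qquad
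40LJ^3\le\varepsilon,\qquad64\sigma\le\lambda^2\varepsilon\sqrt n.\tag{3}$$

A block $[a,a+n]\subset[K,2K]$ is said to *fail* if every time $t$ in it satisfies
$$|\varphi'(y_t)|>2\varepsilon\quad\text{and}\quad f(x_t)-\inf\varphi\le\Delta.\tag{4}$$
The aim is to bound the probability of failure, given the past at time $a$, by $3/4$. Condition on that past and assume (4) at $t=a$. Let $X$ be as in Lemma 1. Let $T$ be the first $t\ge a$ at which (4) is violated, or $|y_t-y_a|\ge X$, or $t=a+n$. By (2) and (3),
$$s(y_t)\,\mathbb E_t\delta_t\le-\lambda^2\varepsilon\eta_t/2\qquad(a\le t<T).\tag{5}$$

**Short crossings are few.** Let $E_t=\{D_t\le J,\ [y_t,y_{t+1}]\cap Z\ne\emptyset\}$. On $\{t<T\}$, condition also on $v_t$ and put $\Lambda=\eta_t\|g_t\|$. The function
$$\psi(u)=|\varphi'(h(x_t-\eta_tug_t))|$$
is $L\Lambda$-Lipschitz, and $\psi(0)>2\varepsilon$.

If $E_t$ can occur, the intermediate value theorem gives $u_*\le1$ with $\psi(u_*)\le\varepsilon$. Then $u_*>\varepsilon/(L\Lambda)$, and $\psi\le2\varepsilon$ on $[u_*-\varepsilon/(L\Lambda),u_*]$. Hence $|\varphi'(y_{t+1})|\le2\varepsilon$ has probability at least $\varepsilon/(L\Lambda)$, while $E_t$ has probability at most $J/\Lambda$. Averaging over $v_t$ gives
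$$\mathbb P_t(E_t)\le\frac{LJ}{\varepsilon}\,\mathbb P_t\big(|\varphi'(y_{t+1})|\le2\varepsilon\big).$$
The events $\{t<T,\ |\varphi'(y_{t+1})|\le2\varepsilon\}$ are disjoint. Therefore
$$\mathbb E\sum_{a\le t<T}\mathbf 1_{E_t}\le LJ/\varepsilon.\tag{6}$$

**The index is unlikely to travel far.** Apply Lemma 1 with $\bar y=y_a$. For $t<T$, properties (b) and (c), together with (2) and (5), give
$$\mathbb E_t\Psi(y_{t+1})-\Psi(y_t)\le
\chi(y_t)\eta_t\Big(23\sigma^2\eta_t-\frac{J\lambda^2\varepsilon}{64}\Big)+5J^2\mathbb P_t(E_t).$$
The bracket is nonpositive by the choice of $J$. Summing and using (6) gives $\mathbb E\Psi(y_T)\le5LJ^3/\varepsilon\le1/8$. By (a), $\mathbb P(y_T\ge y_a+X)\le1/4$. The same argument applies to $\varphi(-\,\cdot)$ and $-h$, so
$$\mathbb P(|y_T-y_a|\ge X)\le1/2.\tag{7}$$

**The index is unlikely to linger.** The function $w(y)=\int_{y_a}^ys$ is $1$-Lipschitz and is affine on every segment that avoids $Z$. For $t<T$ it follows that
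$$w(y_{t+1})\le w(y_t)+s(y_t)\delta_t+2D_t^2/J+2J\mathbf 1_{E_t}.$$
By (2) and (5), its conditional expected increment is at most $-\lambda^2\varepsilon\eta/8+2J\mathbb P_t(E_t)$. Also,
$$-\mathbb Ew(y_T)\le\mathbb E|y_T-y_a|\le X+\Big(\mathbb E\sum_{a\le t<T}D_t^2\Big)^{1/2}\le X+\sigma\eta\sqrt n.$$
Combining these bounds with (6) gives
$$\frac{\lambda^2\varepsilon\eta}{8}\,\mathbb E(T-a)\le\frac{\Delta+4L}{\varepsilon}+\sigma\eta\sqrt n.$$
The choice of $\varepsilon$ and (3) now imply $\mathbb P(T=a+n)\le1/4$. With (7), the block fails with probability at most $3/4$.

**Conclusion.** The interval $[K,2K]$ contains $q$ consecutive blocks. All of them fail with probability at most $(3/4)^q\le i^{-2}$. By the Borel–Cantelli lemma, a.s. this happens for only finitely many $i$. On the event under consideration, every large $i$ therefore has a time $t\le2^{i+1}$ with $\|\nabla f(x_t)\|\le2\varepsilon$. For $2^{i+1}<k\le2^{i+2}$ this gives $G_k\le4\varepsilon^2=O(k^{-3/5}\log\log k)$. ∎

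### 3.2 Proof for Case 1.2: a random clock

The clock starts at $\tau_0=0$, has increments in $\{0,1\}$, and tends to infinity. Let $k(n)$ be the step at which it moves from $n$ to $n+1$. Then $x_k=z_{\tau_k}$, where
$$z_0=x_0,\qquad z_{n+1}=z_n-\eta_n\nabla f_{v_{k(n)}}(z_n).$$
Given $(U,U')$, the samples $v_{k(n)}$ are independent copies of $v$. Hence the sequence $(z_n)$ is independent of $(U,U')$.

Let $a_n=\mathbb E\|\nabla f(z_n)\|^2$ and $e_n=\mathbb Ef(z_n)-f_*$. As in [2], smoothness and Assumptions 1 and 3 give
$$e_{n+1}+\tfrac12\eta_na_n\le\big(1+\tfrac12LA\eta_n^2\big)e_n+\tfrac12LC\eta_n^2.$$
Thus $(e_n)$ is bounded and $\sum_n\eta_na_n<\infty$.

In particular, the nonincreasing sequence $b_n=\min_{j\le n}\|\nabla f(z_j)\|^2$ satisfies $\sum_n\eta_nb_n<\infty$ a.s., so $b_n\to0$. The inequality $b_n(S_{n+1}-S_m)\le\sum_{j\ge m}\eta_jb_j$ then shows that $b_nS_{n+1}\to0$. Since $\tau_{k-1}+1\ge k/2$, monotonicity gives $S_k\le2S_{\tau_{k-1}+1}$. This proves $G_k=o(1/S_k)$.

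Next, $\lfloor k/2\rfloor\le\tau_k\le k$, and $\mathbb P(\tau_k=n)\le2/k$ for every $n$. Independence yields
$$k\eta_k\,\mathbb E\|\nabla f(x_k)\|^2\le2\sum_{n=\lfloor k/2\rfloor}^{k}\eta_na_n\longrightarrow0.\tag{8}$$
An index $n\ge1$ occurs in (8) only when $k\in[n,2n+1]$. For each such $k$, $N_k\ge|\mathcal K\cap[n,2n+1]|$. Consequently,
$$\mathbb E\sum_{k\in\mathcal K,\ k\ge2}\frac{k\eta_k}{N_k}\|\nabla f(x_k)\|^2\le2\sum_n\eta_na_n<\infty.$$
The summands therefore tend to zero a.s. ∎

### 3.3 Proof of Lemma 1

**Obstacles.** Consider the components of positive length of
$$\{y\in[\bar y,\bar y+X]:\varphi'(y)\ge-\varepsilon\}.$$
If one has length at least $1$, select a single unit subinterval of it.

Otherwise, since $X\ge1$, each component has an endpoint at which $\varphi'=-\varepsilon$. Outside these components, $\varphi'\le-\varepsilon$ almost everywhere on $[\bar y,\bar y+X]$. Their lengths $R_j$ therefore satisfy
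$$L\sum_jR_j^2\ge\int_{\bar y}^{\bar y+X}(\varphi'+\varepsilon)\ge\varepsilon X-\Delta=2L.$$
In either case, finitely many disjoint intervals $I_j$ can be selected with lengths $R_j\le1$ and $1\le\sum_jR_j^2\le2$.

Define a measure $\mu$ that gives mass $R_j^2$ to each selected interval:

- If $R_j\ge J$, call $I_j$ *long* and use the density $4\operatorname{dist}(y,\partial I_j)$ on it.
- If $R_j<J$, use an atom at an endpoint where $\varphi'=-\varepsilon$.

All atoms lie in $Z$, and the total density $\varrho$ is $4$-Lipschitz. Put
$$P(y)=(J+|y|)^{-2},\qquad m=P*\mu,\qquad\chi=\min(m,1),$$
$$\Psi(y)=\mu((-\infty,y])+\frac J{32}\int_{\bar y}^y\chi s.$$
Since $\int\chi\le2\mu(\mathbb R)/J\le4/J$, property (a) holds. Outside $Z$ one has $\Psi'=\varrho+J\chi s/32$, and there $\varrho>0$ implies $s=1$. This proves (b).

For (c), the first-order Taylor remainder is bounded in three parts. Let $E$ be the condition in the indicator. The definition of $m$ gives
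$$\mu([y-D,y+D])\le4m(y)D^2\qquad(D\ge J).\tag{9}$$

**Atoms.** The atoms within distance $D$ of $y$ come from disjoint intervals shorter than $J$, so their total mass is at most $2J(D+J)$. If $D\le J$, they contribute at most $4J^2\mathbf 1_E$. If $D>J$, this mass bound and (9) limit their contribution to $4\chi(y)D^2$.

**Density.** Its remainder is always at most $2D^2$. Suppose $y$ is within $J$ of a long interval. A subinterval of length $J$, which has mass at least $J^2$, then lies within $2J$ of $y$. Thus $\chi(y)\ge1/9$, and the remainder is at most $18\chi(y)D^2$.

Otherwise $\varrho$ vanishes on $[y-J,y+J]$. The remainder is then zero for $D\le J$, and at most $4\chi(y)D^2$ for $D>J$ by (9).

**Integral term.** For either sign,
$$\int_0^D|P(y\pm t)-P(y)|\,dt\le19P(y)D^2/J.\tag{10}$$
Indeed, there are three cases:

- If $D\le J$, the integrand is at most $3P(y)t/J$.
- If $D>J$ and $|y|\ge2D$, the integrand is at most $3P(y)$.
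- If $D>J$ and $|y|<2D$, the integral is at most $2/J+DP(y)$, and $P(y)\ge1/(9D^2)$.

Integration against $\mu$ extends (10) to $m$, and hence to $\chi$ when $m(y)\le1$. When $m(y)>1$, it holds for $\chi$ because $\chi(y\pm t)\ge(1+t/J)^{-2}\ge1-2t/J$. Since $s$ is constant on segments avoiding $Z$, this part contributes at most
$$\frac J{32}\chi(y)\Big(\frac{19D^2}{J}+2D\,\mathbf 1\{[y,y+\delta]\cap Z\ne\emptyset\}\Big)\le\chi(y)D^2+J^2\mathbf 1_E.$$
Adding the three parts proves (c). ∎

## 4 Discussion on the Stochasticity Factor

This section shows that both parts of Theorem 1 require randomness, and that the exponent in part 1.1 requires some structure. Write $\gamma_k$ for the full learning rate. The bound $\gamma_k\le1$ is a normalization, since any other bound is handled by rescaling the losses. No monotonicity is assumed.

**Proposition 1.** For every deterministic sequence $\gamma_k\in(0,1]$, there is a problem with $d=1$, $L=1$, bounded $f$, $A=B=0$ and $C=18$ such that, with probability at least $1/2$,
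$$G_k\ge k^{-1/2}(\log k)^{-2}\quad\text{for infinitely many }k.$$

This problem satisfies the hypotheses of Theorem 1.1. It depends on the schedule, so the proposition does not apply to a schedule drawn after the problem is fixed.

*Proof.* Take $x_0=0$ and $f(0)=0$. A $1$-Lipschitz function $F=-f'$ with $F(0)=1$ and $|F|\le1$ will be built on $[0,\infty)$. A sufficiently deep bounded well on the negative axis then ensures that the minimum is attained. If $\sum_k\gamma_k<\infty$, it suffices to use no noise and take $F=1$ on a long interval. Assume therefore that $\sum_k\gamma_k=\infty$.

The function is built from left to right, together with an intended trajectory. For a large constant $j_0$, stage $j\ge1$ uses
$$K=K_j=\lceil e^{(j+j_0)^2}\rceil,\quad\varepsilon=\varepsilon_j=\frac{K^{-1/4}}{\log K},\quad\ell=100\log K,\quad J=(\ell+1)\varepsilon.$$
Set $\varepsilon_0=1$. At the start of stage $j$, let $F$ decrease with slope $-1$ from $\varepsilon_{j-1}$ to $\varepsilon$ and then stay constant. Run without noise until the position has advanced by at least $1$. This lowers $f$ by at most $2\varepsilon_{j-1}$.

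While the current time $t$ is below $K$, form the shortest window $[t,t')$ whose learning rates sum to at least $\ell$. Their sum is below $\ell+1$. Call a step *small* if $\gamma_k<J^2$, and call the window *bad* if its small steps sum to more than $1$. A stage has at most $K$ windows, of which at most $KJ^2+1$ are bad.

Let $a$ be the current position. If the window is bad or $f(a)\ge0$, continue with $F=\varepsilon$ and no noise. This lowers $f$ by at most $\varepsilon J$. Otherwise insert a hill, by interpolating the following values linearly and continuing with $F=\varepsilon$:

| $x-a$ | $0$ | $J-\varepsilon$ | $5J$ | $10J$ | $14J+\varepsilon$ |
|---|---|---|---|---|---|
| $F(x)$ | $\varepsilon$ | $J$ | $J$ | $-4J$ | $\varepsilon$ |

Define the noiseless path beyond the hill by
$$p_k=a+14J+\varepsilon+\varepsilon\sum_{t\le i<k}\gamma_i\qquad(t\le k\le t').$$
The construction resumes from $p_{t'}$. Integrating $F$ shows that $0<f(p_{t'})-f(a)\le16J^2$.

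Next define a waiting path, starting from $q_t=a$. While $q_k<a+J-\varepsilon$, it follows the noiseless iteration, which multiplies $q_k-a+\varepsilon$ by $1+\gamma_k\ge2^{\gamma_k}$. This phase uses total learning rate at most $\log_2(\ell+1)+1$ and ends at or below $a+2J$.

Afterwards, put $q_{k+1}=q_k+\gamma_kJ$ at small steps and $q_{k+1}=q_k+\gamma_k\varepsilon$ at the other steps, which are called *trials*. The path stays at or below $a+4J$, so $F=J$ along this part of it.

At a trial point $q_k$, let the stochastic gradient be $-H_k$ with probability $\pi_k$ and $-\varepsilon$ otherwise, where
$$H_k=\frac{p_{k+1}-q_k}{\gamma_k},\qquad\pi_k=\frac{J-\varepsilon}{H_k-\varepsilon}.$$
Its mean is $-J=f'(q_k)$. Since $10J\le\gamma_kH_k\le16J$, one has $\gamma_k/32\le\pi_k\le J/H_k$. The second moment is therefore at most $\varepsilon^2+16J^2/\gamma_k\le17$.

A successful trial puts the iterate on the path $(p_k)$, which it then follows. All trials in the window fail with probability at most
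$$\exp\!\big(-(\ell-\log_2(\ell+1)-2)/32\big)\le K^{-2}.$$
Hence every hill is passed on time with probability at least $1-\sum_jK_j^{-1}\ge1/2$. On this event, $G_{K_j}\ge\varepsilon_j^2$ for all $j$.

It remains to check that the problem is admissible. Hills are inserted only where $f<0$, so $f$ is bounded above. A window that is not bad either raises $f$ or ends with $f\ge-1$. The bad windows of a stage lower $f$ by at most $(KJ^2+1)\varepsilon J=O(1/\log K)$. These losses, and those at the starts of stages, are summable over $j$. Thus $f$ is bounded below.

Finally, the path points form a locally finite set, and each trial point belongs to a single time. Choose smooth bumps $\beta_k$ with $\beta_k'(q_k)=1$ and $|\beta_k'|\le1$, whose supports are disjoint and contain no other path point. For $v$ uniform on $[0,1]$, set
$$f_v=f+\sum_{\text{trials }k}\big(J-H_k\mathbf 1\{v\le\pi_k\}-\varepsilon\mathbf 1\{v>\pi_k\}\big)\beta_k.$$
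These losses produce the required gradients and satisfy $\mathbb Ef_v=f$ and $\mathbb E|f_v'|^2\le18$. ∎

The next statement is an asymptotic form of [6, Theorem 1] and uses its intermediate value argument.

**Proposition 2.** Let $\gamma_k\in(0,1]$ be deterministic, let $\rho_k>0$ tend to zero, and let $\mathcal K$ be infinite. There is a bounded, $1$-smooth, noiseless problem on $\mathbb R$ with $\limsup_{k\in\mathcal K}|f'(x_k)|^2/\rho_k=\infty$.

*Proof.* The negative axis and the case $\sum_k\gamma_k<\infty$ are treated as before. Let $F=-f'$ interpolate linearly the values $F(2j)=2^{-j}$ and $F(2j+1)=\theta_j\in(0,2^{-j}]$. Then $F$ is integrable on $[0,\infty)$. Start with $k_0=0$ and $x_0=0$.

Suppose $x_{k_j}=2j$, and provisionally extend $F$ as a constant beyond $2j+2$. If $\theta_j=0$, the iterates never pass $2j+1$. If $\theta_j=2^{-j}$, they eventually pass $2j+2$. Choose a time $k_{j+1}\in\mathcal K$ after this passage with $\rho_{k_{j+1}}\le4^{-j-1}/(j+1)$.

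By continuity, some intermediate $\theta_j$ gives $x_{k_{j+1}}=2j+2$. The iterates increase, so later choices do not affect this equality. Hence $|f'(x_{k_j})|^2\ge j\rho_{k_j}$ for all $j\ge1$. ∎

The last proposition concerns general unbiased gradient estimators, to which the proofs in [1] and in Section 3 apply unchanged. Its estimator is not claimed to be the gradient of a sample loss. As in [6, 8], noise and progress occupy different coordinates.

**Proposition 3.** There are a smooth $f$ on $\mathbb R^3$, an unbiased estimator with noise of norm $1$, and a starting point with the following property. For all learning rates $\gamma_k\in[0,1]$, however chosen, and all noise realizations, $\sup_kf(x_k)<\infty$ and
$$G_k\ge\frac{c}{\sqrt k\log k}\qquad(k\ge2),$$
where $c>0$ is a constant.

*Proof.* Write $x=(y,z)\in\mathbb R^2\times\mathbb R$ and $r_j=(j+2)^{-1/2}/\log(j+2)$ for $j\ge1$. Tile $z\ge0$ by slabs $|z-z_j|\le2r_j$, each followed by a gap of length $r_j$.

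Let $V'=-\kappa r_j$ on slab $j$, with linear interpolation on the gaps. Since $\sum_jr_j^2<\infty$, the function $V$ is bounded on $z\ge0$. Extend it to $z<0$ with a deep well. Take a smooth even cutoff $\zeta$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and is nonincreasing on $[0,\infty)$. Define
$$f(y,z)=\frac{\|y\|^2}{2}+V(z)+\kappa\sum_jr_j(z-z_j)\,\zeta\Big(\frac{z-z_j}{r_j}\Big)\Big(1-\zeta\Big(\frac{2\|y\|}{r_j}\Big)\Big).$$
By scaling, $\nabla f$ is Lipschitz. For a sufficiently small $\kappa\le1/5$, the following hold on slab $j$ and its gap:

- $\nabla_yf=\alpha y$ for a scalar $\alpha\in[1/2,3/2]$, and $0\le-\partial_zf\le r_j/2$.
- $\|\nabla f\|\ge\kappa r_{j+1}$, using $\nabla_yf$ when $\|y\|\ge r_j/2$ and $\partial_zf$ otherwise.
- On the *core* $|z-z_j|\le r_j$, one has $-\partial_zf\le\kappa r_j\mathbf 1\{\|y\|\le r_j\}$.

Start at the origin. Use the noise $\pm(e(y),0)$ with a fair sign, where $e(y)$ is a unit vector orthogonal to $y$. For either sign, $Y_k=\|y_k\|^2$ satisfies
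$$Y_{k+1}=(1-\gamma_k\alpha)^2Y_k+\gamma_k^2.$$
This is at most $(1-\gamma_k/4)Y_k+\gamma_k$. Thus $Y_k\le4$, and the loss stays bounded.

Fix $r=r_j$ and put $\Theta_k=\min(Y_k/r^2,4)$. Minimizing over $\gamma_k$ gives $Y_{k+1}\ge Y_k/(1+3Y_k)$. If $Y_k\le r^2$, then also
$$Y_{k+1}\ge Y_k-3\gamma_kr^2+\gamma_k^2\ge Y_k+\gamma_kr^2-4r^4.$$
Together these imply
$$\Theta_{k+1}\ge\Theta_k+\gamma_k\mathbf 1\{Y_k\le r^2\}-48r^2.\tag{11}$$

The coordinate $z$ is nondecreasing and enters core $j$ within $r/2$ of its left end. To leave the core, the steps taken in it must satisfy $\sum_k\gamma_k\mathbf 1\{Y_k\le r^2\}\ge1/\kappa\ge5$. By (11), there are at least $1/(48r^2)$ such steps.

Passing $j$ cores therefore takes at least a constant times $j^2\log^2(j+2)$ steps. The bound $\|\nabla f\|\ge\kappa r_{j+1}$ gives the claim. ∎

## 5 Results

The results of this work are theoretical. The table compares the worst-case rates for the squared gradient norm, omitting logarithmic factors and taking learning rates to be bounded.

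| Setting and criterion | Deterministic learning rate | Stochastic learning rate |
|---|---|---|
| Bounded single-index $f$, best iterate, a.s. | $k^{-1/2}$, optimal ([3], Proposition 1) | $k^{-3/5}$ (Theorem 1.1) |
| General $f$, last iterate, in mean square or a.s. at geometric checkpoints | No rate (Proposition 2) | $k^{-1/2}$, optimal (Theorem 1.2, Proposition 3) |
| General $f$, best iterate, a.s. | $k^{-1/2}$ ([3]) | $k^{-1/2}$, optimal ([1], Proposition 3) |

Optimality in the last two rows refers to general unbiased estimators in dimension at least three.

## 6 Conclusion and Future Work

A learning rate randomized independently of the data can give SGD guarantees that no bounded deterministic schedule provides. It raises the a.s. best-iterate exponent from $1/2$ to $3/5$ on bounded single-index objectives, and it gives a last-iterate rate on general smooth objectives. This paper does not determine whether $3/5$ is optimal among all data-independent SFs. The effects of temporally correlated factors and of higher noise moments on this exponent also remain to be studied.
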